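# Actuators for the Anderson Model Driven by White Noise: a Singular Value Criterion for Null Controllability and the Rank Needed for Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat equation on $(0,1)$ with multiplicative space-time white noise of intensity $\sigma>0$ is controlled in the drift through a bounded, deterministic, time-invariant operator $B$ whose profiles may be designed freely. Some $B$ with prescribed singular values $s_1\ge s_2\ge\cdots$ is shown to give null controllability if and only if $\sum_{n\ge2}\log^+(1/s_n)/(n^3\log^2 n)<\infty$. In particular, finitely many scalar controls never suffice, although one suffices without noise. For large $\sigma$, the least rank that stabilizes the model in mean square is of order $\sigma^2$, and rank $o(\sigma^2)$ leaves the worst-case growth exponent $\sigma^4/8$ of the quadratic cost unchanged to leading order. The dependence of the rank on the decay rate is also found, up to constants.

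*Short title*: Actuators for the Anderson model.

## 1 Introduction

The subject of this paper is the controlled Anderson model
$$dX_t=(AX_t+Bu_t)\,dt+\sigma\sum_{j=1}^\infty e_jX_t\,d\beta^j_t,\qquad X_0=x\in H:=L^2(0,1).\tag{1.1}$$
Here $A$ is the second derivative with Dirichlet conditions, $e_j(y)=\sqrt2\sin j\pi y$, the $\beta^j$ are independent Brownian motions, and $\sigma>0$. The operator $B$ is bounded from a separable Hilbert space $U$ to $H$, deterministic, and independent of time. Its rank is the number of actuators, and its singular values
$$s_n(B)=\inf\{\|B-B'\|:\operatorname{rank}B'<n\}$$
measure their strength. We ask how many actuators are needed, and how strong they must be, when their shapes are at our disposal.

Hu and Tang [12] developed the linear quadratic (LQ) theory for a class of equations containing (1.1). They solved the algebraic Riccati equation for stabilizable systems. Following Sîrbu and Tessitore [18], they also characterized null controllability by a Riccati equation with infinite terminal value. For the Anderson model, they verified stabilizability when $B$ is an invertible multiplication operator.

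Without noise, one scalar control gives null controllability, by Fattorini and Russell [6]. With noise, positive results for localized controls are due to Tang and Zhang [19] (with a second control in the diffusion), Lü [15] (coefficients independent of space), and Lü and Wang [16] and Hernández-Santamaría and Peralta [11] (analytic coefficients). Huang and Liu [13] found a smooth noise coefficient for which a localized drift control fails; their proof uses the distance between the control and the noise. Stabilizing feedbacks of finite rank are constructed in [2, 10], for trace class noise. Noise thresholds for stabilizability in finite dimension go back to Willems and Willems [20], and the large transients caused by sparse actuators are studied by Grigoriev and Handel [9]. These works give no lower bound valid for actuators of every shape.

We prove two such bounds and match them by constructions. Theorem 6.4 states that a nonincreasing sequence $(s_n)$ is the sequence of singular values of some $B$ making (1.1) null controllable if and only if
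$$\sum_{n\ge2}\frac{\log^+(1/s_n)}{n^3\log^2n}<\infty.\tag{1.2}$$
The condition does not involve $\sigma$. Theorem 5.1 states that the least rank needed for mean-square stabilization at a rate $\lambda\ge0$ is, up to absolute factors and an additive constant,
$$\mathcal N(\sigma,\lambda):=\frac{\sigma^2+\sqrt{\lambda^+}}{\log(2+\sqrt{\lambda^+}/\sigma^2)},\qquad \lambda^+=\max(\lambda,0).$$

The starting point is that the sum $\sum_jC_j^*PC_j$ in the Riccati equation of [12] is, for (1.1), a multiplication operator. It acts as a weight that the controller can make arbitrarily irregular. Eigenvalues give no obstruction either, since one actuator can move any finite number of them. We use instead the Gantmacher–Krein formula [7] for the minors of the Green function, which gives a pointwise comparison valid for every weight; see Lemmas 4.1 and 4.2. The passage from a determinant to regularized singular values is in the spirit of Girko's Hermitization [8]. For null controllability there is a second difficulty: the same actuators might serve different parts of the interval at different times. Lemma 6.1 and Proposition 6.3 show that such reuse gains only a constant factor.

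Section 2 fixes the setting and extracts an observability inequality from the Riccati equation. Section 3 constructs feedbacks of finite rank, and Section 4 bounds their rank from below. Stabilizability is treated in Section 5 and null controllability in Section 6. Section 7 contains examples.

## 2 Formulation, and an inequality from the Riccati equation

Controls are adapted $U$-valued processes, square integrable on bounded time intervals, and solutions are mild. Unless a dependence is indicated, $c$ and $C$ are absolute positive constants.

**Definition 2.1.** System (1.1) is *null controllable in time $T$* if for every $x\in H$ some control gives $X_T=0$ almost surely. It is *stabilizable at rate $\lambda\in\mathbb R$* if for every $x\in H$ some control gives
$$\mathbb E\int_0^\infty e^{2\lambda t}(|X_t|^2+|u_t|^2)\,dt<\infty .$$

For a weight $q>0$, put $|x|_q^2=\int qx^2$ and $H_q=L^2(q\,dy)$. Put $|x|_{-1}=|(-A)^{-1/2}x|$. Let
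$$\mathcal W=H^1(0,\infty;H)\cap L^2(0,\infty;D(A)),\qquad \mathcal L_\lambda\phi=\phi'+A\phi+\lambda\phi .$$
We give $\mathcal W$ the norm $\|\phi\|_{\mathcal W}=\|\mathcal L_0\phi\|_{L^2}$. Integration by parts shows that
$$\|\phi\|_{\mathcal W}^2=\|\phi'\|_{L^2}^2+\|A\phi\|_{L^2}^2+|(-A)^{1/2}\phi(0)|^2 .$$
In particular, $|\langle x,\phi(0)\rangle|\le|x|_{-1}\|\phi\|_{\mathcal W}$.

If $P\ge0$ is of trace class, then $P^{1/2}x=\int_0^1x(y)\gamma(y)\,dy$ with $\gamma\in L^2(0,1;H)$. We call $p=|\gamma|^2$ the *diagonal* of $P$. For bounded $g$, any orthonormal basis $(f_i)$ of $H$, and $x\in H$,
$$\sum_i\langle P(gf_i),gf_i\rangle=\int g^2p,\qquad \langle Px,x\rangle^{1/2}\le\int|x|\sqrt p.\tag{2.1}$$
We use the version $p(y)=\limsup_n\langle P\chi_n,\chi_n\rangle$, where $\chi_n=n1_{(y,y+1/n)}$. It is monotone in $P$ for every $y$. The diagonal of $(-A)^{-1}$ is $y(1-y)$. Hence, if $q$ and $1/q$ are bounded, an orthonormal basis $(x_i)$ of $L^2(E,q\,dy)$ satisfies
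$$\sum_i|x_i|_{-1}^2\le\int_E1/q.\tag{2.2}$$

Let $C_jx=\sigma e_jx$. If $\sum_jC_j^*PC_j$ is bounded, testing it on the function $1$ shows that $P$ is of trace class. By (2.1), the sum is then multiplication by $\sigma^2p$.

Multiplying the state and the control by $e^{\lambda t}$ replaces $A$ by $A_\lambda=A+\lambda$. For this system, [12, Theorems 4.4 and 5.2] give the following. For bounded $Q_t\ge0$ and $G\ge0$, the equation
$$P'+A_\lambda P+PA_\lambda+\sigma^2p_t+Q_t-PBB^*P=0,\qquad P_N=G,\tag{2.3}$$
has a unique strongly continuous nonnegative mild solution on $[0,N]$ with $\sup_{t<N}(N-t)^{1/2}\|p_t\|_\infty<\infty$. Moreover, $\langle P_tx,x\rangle$ is the minimum of
$$\mathbb E\int_t^N(\langle Q_sX_s,X_s\rangle+|u_s|^2)\,ds+\mathbb E\langle GX_N,X_N\rangle,\qquad X_t=x,$$
and it is attained by the feedback $u=-B^*PX$.

**Lemma 2.2.** *Let (1.1) be stabilizable at rate $\lambda$, and let $w:[0,\infty)\to[1,\infty)$ be bounded and nondecreasing. Let $P^N$ solve (2.3) with $Q_t=w(t)I$ and $G=0$. As $N\to\infty$, $P^N_t$ increases to a bounded operator $P_t$. This operator is nondecreasing in $t$, and constant if $w$ is constant. Its diagonal satisfies*
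$$\|p_t\|_\infty\le C_{\sigma,\lambda}\big(w(t+1)+\|P_{t+1}\|\big).\tag{2.4}$$
*With $q_t=w(t)+\sigma^2p_t$, we have for all $t\ge0$, $x\in H$ and $\phi\in\mathcal W$,*
$$|\langle x,\phi(0)\rangle|^2\le\langle P_tx,x\rangle\int_0^\infty\big(|\mathcal L_\lambda\phi(s)|^2_{1/q_{t+s}}+|B^*\phi(s)|^2\big)\,ds.\tag{2.5}$$

**Proof.** The minimal costs increase with $N$. By time invariance, they are at most $\|w\|_\infty$ times the cost of a stabilizing control. The uniform boundedness principle gives $P_t$. Since $w$ is nondecreasing, $P_t^N\le P^{N+h}_{t+h}$ for $h\ge0$, with equality if $w$ is constant.

Using no control on $[t,t+1]$ gives $P_t\le(w(t+1)+\|P_{t+1}\|)\widehat P_0$, where $\widehat P$ solves (2.3) on $[0,1]$ with $B=0$ and $Q=G=I$. This proves (2.4). By (2.1), $q_t^N:=w(t)+\sigma^2p^N_t$ increases to $q_t$ almost everywhere.

Suppose first that $\phi$ vanishes for $s\ge n$, and let $N>t+n$. Equation (2.3) is also the Riccati equation of the deterministic system $Y'=A_\lambda Y+Bv$ with running cost $|Y|^2_{q^N}+|v|^2$. Along its closed loop $v(s)=-B^*P^N_{t+s}Y(s)$, $Y(0)=x$, the classical energy identity gives
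$$\int_0^n\big(|Y(s)|^2_{q^N_{t+s}}+|v(s)|^2\big)\,ds\le\langle P_t^Nx,x\rangle .$$
Also,
$$\langle x,\phi(0)\rangle=-\int_0^n\big(\langle Y,\mathcal L_\lambda\phi\rangle+\langle v,B^*\phi\rangle\big)\,ds .$$
Apply the Cauchy–Schwarz inequality and let $N\to\infty$. Since $q\ge1$, the general case follows by density. ∎

## 3 Feedback of finite rank: construction and estimates

**Lemma 3.1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\lambda>0$, $m\ge1$, and $\Gamma=\exp(C_1(1+\sqrt\lambda/m))$. There is an operator $F$ of rank at most $m$, with range in the span of finitely many $e_j$, such that*
$$\|F\|\le\Gamma\lambda,\qquad\|e^{t(A+F)}\|\le\Gamma e^{-3\lambda t/2}.$$
*If $2\sigma^2\Gamma^2\le\sqrt\lambda$, the solution of (1.1) with $Bu=FX$ satisfies*
$$\mathbb E|X_t|^2\le2\Gamma^2e^{-2\lambda t}\,\mathbb E|X_0|^2.\tag{3.1}$$

**Proof.** Let $n\le\sqrt\lambda$ be the number of indices $j$ with $\pi^2j^2\le2\lambda$. Split them into residue classes modulo $m$. The operator $F$ will vanish on the other modes and have one block of rank at most one for each class.

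Consider a class $j_1<\dots<j_d$, so that $d\le1+\sqrt\lambda/m$. Put $a_i=\pi^2j_i^2/\lambda\in(0,2]$. Since $\pi^2m^2(d+1)^2>2\lambda$, we have $|a_l-a_i|\ge2(l-i)^2/(d+1)^2$. Also $\prod_{l\ne i}|l-i|\ge2^{1-d}(d-1)!$. Hence the numbers
$$c_i=-\frac{(2-a_i)^d}{\prod_{l\ne i}(a_l-a_i)}$$
satisfy $|c_i|\le C^d$. On this class, let $F=\lambda\mathbf 1c^{\top}$, where $\mathbf 1=(1,\dots,1)^\top$. Then $A+F=\lambda M$ with $M=-\operatorname{diag}(a)+\mathbf 1c^\top$.

Evaluation at the points $-a_i$ shows that $\det(z-M)=(z+2)^d$. With $\Delta=z+\operatorname{diag}(a)$,
$$(z+2)^d(z-M)^{-1}=(z+2)^d\Delta^{-1}+(\det\Delta)\,\Delta^{-1}\mathbf 1c^\top\Delta^{-1}.$$
The left side is a polynomial. The right side is bounded by $C^d$ on $|z|=3$, so the same bound holds inside this circle. Cauchy's formula on $|z+2|=1/2$ gives $\|e^{tM}\|\le C^de^{-3t/2}$. This proves the first two bounds, with a constant $\Gamma_0$ of the stated form.

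Let $S_t=e^{t(A+F)}$. Its kernel gives $\sum_j|S_t(e_jx)|^2\le h(t)|x|^2$, where
$$h(t)=2n\Gamma_0^2e^{-3\lambda t}+2\sum_{j>n}e^{-2\pi^2j^2t}.$$
We have $\int_0^\infty e^{2\lambda t}h\,dt\le C\Gamma_0^2/\sqrt\lambda$. Enlarge $C_1$ so that this is at most $\Gamma^2/\sqrt\lambda$. By the Itô isometry, $f(t)=e^{2\lambda t}\mathbb E|X_t|^2$ satisfies
$$f(t)\le\Gamma^2f(0)+\sigma^2\Gamma^2\lambda^{-1/2}\sup_{s\le t}f(s).$$
This yields (3.1). ∎

**Lemma 3.2.** *For every $\lambda\in\mathbb R$ there is a unit vector $b\in H$ such that the deterministic pair $(A_\lambda,b)$ is exponentially stabilizable and*
$$\|\phi\|_{\mathcal W}\le C_\lambda\big(\|\mathcal L_\lambda\phi\|_{L^2}+\|\langle b,\phi\rangle\|_{L^2}\big),\qquad\phi\in\mathcal W.$$
*For $\lambda\ge1$ one can take $C_\lambda=e^{C\sqrt\lambda}$.*

**Proof.** Take $F=\langle g,\cdot\rangle b$ from Lemma 3.1, with $m=1$ and rate $\max(\lambda,1)$. Then $\|e^{t(A_\lambda+F)}\|\le\Gamma e^{-t/2}$, and
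$$\phi'+(A_\lambda+F)^*\phi=\mathcal L_\lambda\phi+\langle b,\phi\rangle g .$$
Integrating from $+\infty$ gives $\|\phi\|_{L^2}\le2\Gamma(\|\mathcal L_\lambda\phi\|_{L^2}+\|F\|\,\|\langle b,\phi\rangle\|_{L^2})$. Finally, $\|\phi\|_{\mathcal W}\le\|\mathcal L_\lambda\phi\|_{L^2}+|\lambda|\,\|\phi\|_{L^2}$. ∎

## 4 Closed-loop determinant: a lower bound on the rank

This section is deterministic. Let $q$ be any measurable weight with $q$ and $1/q$ bounded. No constant below depends on $q$. In Lemmas 4.1 and 4.2 and Proposition 4.3, adjoints, singular values and the Schatten norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to the complexification of $H_q$. We refer to [17] for Fredholm determinants.

Put $R_0(z)=(z-A)^{-1}$ and $g_k(t)=\sinh(kt)/k$. For $\operatorname{Re}k\ne0$ and $\varepsilon>0$, define
$$\Phi_0(k,\varepsilon)=|g_k(1)|^2\det\big(I+\varepsilon^2R_0(k^2)^*R_0(k^2)\big).$$

**Lemma 4.1.** *Let $\xi=\operatorname{Re}k\ne0$ and $\theta=|\xi|/|k|$. Then*
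$$\theta^2\Phi_0(\xi,\theta\varepsilon)\le\Phi_0(k,\varepsilon)\le\Phi_0(\xi,\varepsilon).$$

**Proof.** The kernel of $R_0(k^2)$ is $\mathcal G(y,y')=g_k(y\wedge y')\,g_k(1-y\vee y')/g_k(1)$. For $y_1<\dots<y_n$ and $y_1'<\dots<y_n'$, put $a_i=y_i\wedge y_i'$, $b_i=y_i\vee y_i'$, $b_0=0$ and $a_{n+1}=1$. The Gantmacher–Krein formula [7] reads
$$g_k(1)\det[\mathcal G(y_i,y_j')]=\prod_{i=0}^ng_k\big((a_{i+1}-b_i)^+\big).\tag{4.1}$$
We recall the induction. By symmetry, assume $y_1\le y_1'$. If $y_2\le y_1'$, the first two rows are proportional and both sides vanish. Otherwise, eliminating the first row and column leaves the corresponding matrix for the Green function of $(b_1,1)$.

Expand the determinant defining $\Phi_0$ in the Hilbert–Schmidt norms of the exterior powers of $R_0$. By (4.1),
$$\Phi_0(k,\varepsilon)=\sum_{n\ge0}\varepsilon^{2n}\iint\prod_{i=0}^n\big|g_k((a_{i+1}-b_i)^+)\big|^2\prod_{i=1}^n\frac{q(y_i)}{q(y_i')}\,dy\,dy',$$
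the integrals being over ordered points. For $t\ge0$ we have $\theta g_\xi(t)\le|g_k(t)|\le g_\xi(t)$. The first inequality follows from $|\sinh kt|\ge|\sinh\xi t|$, and the second from $g_k(t)=\int_0^t\cosh ks\,ds$. Insert these bounds in the series. ∎

Now let $F$ be a real bounded operator of rank at most $m$, with $m\ge1$. Put $S_t=e^{t(A+F)}$ and assume that
$$\int_0^\infty e^{2\lambda t}\|S_t\|_2^2\,dt\le\sigma^{-2}.\tag{4.2}$$
Since $\|S_t\|_1\le\|S_{t/2}\|_2^2$, the resolvent $R(z)=(z-A-F)^{-1}$ exists for $\operatorname{Re}z>-\lambda$, and there
$$\|R(z)\|_1\le2/\sigma^2.\tag{4.3}$$
Define $D(z)=g_{\sqrt z}(1)\det(I-FR_0(z))$. This meromorphic function satisfies
$$D'/D=\operatorname{tr}R_0+\operatorname{tr}(RFR_0)=\operatorname{tr}R.$$
It therefore has neither zeros nor poles in $\operatorname{Re}z>-\lambda$. Thus
$$\Psi(k):=\log|D(k^2)|$$
is harmonic where $\operatorname{Re}k^2>-\lambda$.

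**Lemma 4.2.** *Assume (4.2). If $\operatorname{Re}k^2>-\lambda$ and $\xi=\operatorname{Re}k\ne0$, then*
$$|\Psi(k)-\Psi(\xi)|\le Cm\Big(\log\frac{|k|}{|\xi|}+\log\Big(2+\frac{|k|^2}{m\sigma^2}\Big)\Big).$$

**Proof.** Take $\varepsilon=m\sigma^2$. By (4.3) and the inequality $\log(1+s^2)\le s$,
$$0\le\log\det(I+\varepsilon^2R^*R)\le2m.\tag{4.4}$$
Since $R-R_0$ has rank at most $m$, we have $s_{j+m}(R_0)\le s_j(R)$. Treating the first $m$ singular values separately, we obtain $\Phi_0(\xi,\varepsilon)\le\theta^{-2m}e^{2m}\Phi_0(\xi,\theta\varepsilon)$. Lemma 4.1 then gives
$$|\log\Phi_0(k,\varepsilon)-\log\Phi_0(\xi,\varepsilon)|\le(2m+2)\log(1/\theta)+2m.\tag{4.5}$$

Next, let $z=k^2$ and
$$\Upsilon(z)=\frac{|D(z)|^2\det(I+\varepsilon^2R^*R)}{\Phi_0(k,\varepsilon)}.$$
Consider on $D(A)$ the Hermitian forms
$$\mathfrak a_z(v)=|(z-A-F)v|_q^2+\varepsilon^2|v|_q^2,\qquad\mathfrak a^0_z(v)=|(z-A)v|_q^2+\varepsilon^2|v|_q^2 .$$
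Put $E=I-FR_0$, so that $R_0=RE$. In the variable $(z-A)v$, the two forms are represented by $E^*(I+\varepsilon^2R^*R)E$ and $I+\varepsilon^2R_0^*R_0$. Hence $\Upsilon(z)$ is the determinant of $\mathfrak a_z$ relative to $\mathfrak a_z^0$.

The two forms agree on $D(A)\cap\ker F$. By Schur's complement formula, $\Upsilon(z)$ is also the relative determinant of the quotient forms
$$\eta\mapsto\min_{Fv=\eta}\mathfrak a_z(v),\qquad\eta\mapsto\min_{Fv=\eta}\mathfrak a^0_z(v).$$
These act on a space of dimension at most $m$ which does not depend on $z$. When $z$ is replaced by $z'$, each form changes by a factor at most $(1+|z-z'|/\varepsilon)^2$ in either direction. Therefore
$$|\log\Upsilon(k^2)-\log\Upsilon(\xi^2)|\le4m\log(1+2|k|^2/\varepsilon).\tag{4.6}$$
Since $2\Psi=\log\Phi_0+\log\Upsilon-\log\det(I+\varepsilon^2R^*R)$, the lemma follows from (4.4)–(4.6). ∎

**Proposition 4.3.** *Let $\delta\in(0,1)$ and $\lambda\ge-(1-\delta)^2\sigma^4/16$. If (4.2) holds, then $m\ge c_\delta\,\mathcal N(\sigma,\lambda)$.*

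**Proof.** Put $\xi_*=(1-\delta/2)\sigma^2/4$. For real $\xi\ge\xi_*$, consider the disc with centre $\xi$ and radius $r=\delta(\xi+\sqrt{\lambda^+})/8$. It lies in $\{\operatorname{Re}k^2>-\lambda\}$. Indeed, if $\lambda\ge0$, then $|\operatorname{Re}k|+\sqrt\lambda\ge7r$ on the disc. If $\lambda<0$, then $\operatorname{Re}k^2\ge(1-\delta/4)\xi^2>-\lambda$.

Let $\varphi$ be a radial bump function of mass one on this disc, scaled from a fixed one. Write $\partial$ for the derivative in $\operatorname{Im}k$. By harmonicity and the mean value property, the second derivative of $\Psi$ along the real axis is
$$\Psi''(\xi)=-\int\Psi(k)\,\partial^2\varphi=-\int\big(\Psi(k)-\Psi(\operatorname{Re}k)\big)\,\partial^2\varphi .$$
On the disc, $|k|\le C_\delta r$, and $\log(|k|/|\operatorname{Re}k|)$ has mean at most $C_\delta$. Lemma 4.2 yields
$$|\Psi''(\xi)|\le C_\delta\,m\,r^{-2}\log\big(2+r^2/(m\sigma^2)\big).\tag{4.7}$$

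On the other hand, $\Psi'(\xi)=2\xi\operatorname{tr}R(\xi^2)$. By (4.3), $\Psi'(\xi_*)\le1-\delta/2$. As $\xi\to\infty$, we have $2\xi\operatorname{tr}R_0(\xi^2)=\coth\xi-1/\xi\to1$ and $\operatorname{tr}(R-R_0)(\xi^2)=O(\xi^{-4})$. Thus $\Psi'(\xi)\to1$.

Integrate (4.7) over $(\xi_*,\infty)$. With $\kappa=\sigma^2+\sqrt{\lambda^+}$, we obtain
$$\frac\kappa m\le C_\delta\log\Big(2+\frac{\kappa^2}{m\sigma^2}\Big)\le C_\delta\log\Big(2+\frac\kappa m\Big)+C_\delta\log\frac\kappa{\sigma^2}.$$
Absorbing the first term on the right gives $\kappa/m\le C_\delta\log(1+\kappa/\sigma^2)$, which is the claim. ∎

We shall use the bound in a dual form, which also allows constraints at points.

**Theorem 4.4.** *Let the interval be $(0,h)$, with $A$, $\mathcal W$ and $H_q$ defined accordingly. Let $\delta$ and $\lambda$ be as in Proposition 4.3. Let $\mathcal V$ be a closed subspace of $D(A)$ of codimension at most $m$, and let $(x_i)$ be an orthonormal basis of $H_q$. Suppose that*
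$$|\langle x_i,\phi(0)\rangle|^2\le\pi_i\int_0^\infty|\mathcal L_\lambda\phi|^2_{1/q}\,dt$$
*for every $i$ and every $\mathcal V$-valued $\phi\in\mathcal W$, where $\pi_i\ge0$ and $\sum_i\pi_i<h/\sigma^2$. Then $m+1\ge c_\delta\,h\,\mathcal N(\sigma,\lambda)$.*

**Proof.** Parabolic scaling replaces $(h,\sigma^2,\lambda,\pi_i)$ by $(1,h\sigma^2,h^2\lambda,\pi_i/h^2)$. So we may assume $h=1$.

Let $\mathcal V$ be the common kernel of $f_1,\dots,f_m\in D(A)^*$. Choose $f_j^n\in H$ converging to $f_j$ in $D(A)^*$. Let $B_n:\mathbb R^{m+1}\to H$ have columns $f_1^n,\dots,f_m^n$ and the vector $b$ of Lemma 3.2. Consider the deterministic problem
$$Y'=A_\lambda Y+B_nv,\qquad Y(0)=x,\qquad\text{minimize }\int_0^\infty\big(|Y|_q^2+n^{-1}|v|^2\big)\,dt .$$
The system is stabilizable. By the classical LQ theory [5, Chapter 6], the minimum is $\alpha_n(x)=\langle\Pi_nx,x\rangle$, where $\Pi_n$ solves the algebraic Riccati equation. It is attained by the feedback $F_n=-nB_nB_n^*\Pi_n$, of rank at most $m+1$.

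Along the optimal trajectory, $\phi_n=\Pi_nY$ is square integrable and satisfies $\mathcal L_\lambda\phi_n=-qY$. Hence $\phi_n\in\mathcal W$, and
$$\alpha_n(x)=\langle x,\phi_n(0)\rangle=\int_0^\infty\big(|\mathcal L_\lambda\phi_n|_{1/q}^2+n|B_n^*\phi_n|^2\big)\,dt .$$
Lemma 3.2 gives $\|\phi_n\|^2_{\mathcal W}\le C'\alpha_n(x)$, with $C'$ depending only on $\lambda$ and $q$. Consequently $\alpha_n(x)\le C'|x|_{-1}^2$.

Fix $x=x_i$. Pass to a subsequence along which $\alpha_n(x_i)$ tends to its upper limit $\alpha$ and $\phi_n\rightharpoonup\phi$ in $\mathcal W$. Since $B_n^*\phi_n\to0$ in $L^2$, the limit $\phi$ takes values in $\mathcal V$. Also $\langle x_i,\phi(0)\rangle=\alpha$ and $\int|\mathcal L_\lambda\phi|^2_{1/q}\le\alpha$. The hypothesis gives $\alpha\le\pi_i$.

By (2.2) and Fatou's lemma for dominated sequences, $\sum_i\alpha_n(x_i)<\sigma^{-2}$ for large $n$. Then $F_n$ satisfies (4.2), and Proposition 4.3 applies. ∎

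## 5 Stabilizability: the number of actuators

**Theorem 5.1.** *Let $\sigma>0$.*

*(i) Let $\delta\in(0,1)$ and $\lambda\ge-(1-\delta)^2\sigma^4/16$. If (1.1) is stabilizable at rate $\lambda$, then*
$$1+\operatorname{rank}B\ge c_\delta\,\mathcal N(\sigma,\lambda).$$

*(ii) For each $\lambda\ge0$ there is a $B$ of rank at most $\lceil C\mathcal N(\sigma,\lambda)\rceil$ for which (1.1) is stabilizable at rate $\lambda$, by a bounded linear feedback.*

*(iii) With $B=0$, system (1.1) is stabilizable at every rate $\lambda<-\sigma^4/16$.*

**Proof.** (i) Assume that $B$ has finite rank, and apply Lemma 2.2 with $w=1$. Then $P$ and $q=1+\sigma^2p$ do not depend on time, and $q$ is bounded. By (2.5), the hypothesis of Theorem 4.4 holds with $\mathcal V=D(A)\cap\ker B^*$ and $\pi_i=\langle Px_i,x_i\rangle$. Indeed, (2.1) gives $\sum_i\pi_i=\int p/q<\sigma^{-2}$.

(ii) Put $C_2=4e^{2C_1}$. Apply Lemma 3.1 at the rate $\lambda'=C_2^2(\sigma^2+\sqrt\lambda)^2>\lambda$, with $m=\lceil2C_1C_2\,\mathcal N(\sigma,\lambda)\rceil$. Then
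$$2\sigma^2\Gamma^2\le2e^{2C_1}(2\sigma^2+\sqrt\lambda)\le\sqrt{\lambda'},$$
so (3.1) holds. Take for $B$ the inclusion of the range of $F$ into $H$.

(iii) Comparison with the heat kernel on the line gives $\sum_j|e^{tA}(e_jx)|^2\le(8\pi t)^{-1/2}|x|^2$. Moreover,
$$\sigma^2\int_0^\infty e^{2\lambda t}(8\pi t)^{-1/2}\,dt=\frac{\sigma^2}{4\sqrt{|\lambda|}}<1 .$$
Integrate the Itô isometry against $e^{2\lambda t}$ over a bounded interval, absorb the noise term, and let the interval grow. ∎

**Remark 5.2.** At $\lambda=0$, the theorem says that for large $\sigma$ the infinite-horizon problem of [12, Section 6], with $Q=R=I$, needs order $\sigma^2$ actuators to have a finite value. If $1+\operatorname{rank}B<c_\delta\sigma^2$, then for some initial state the cost is infinite under every control, even after discounting by $\exp(-(1-\delta)^2\sigma^4t/8)$. By (iii), the constant $1/8$ is optimal. It corresponds to the known second moment exponent of the uncontrolled model on the line [3].

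## 6 Null controllability via singular values

We begin with a lemma which limits the reuse of actuators. Its determinant count is a form of the elliptical potential argument (see [1]).

**Lemma 6.1.** *Let $0<\varepsilon\le1/2$, $\|B\|\le1$ and $s_{m+1}(B)\le\varepsilon^2$. Let $Z_1,\dots,Z_n$ be Hilbert spaces of functions living on pairwise disjoint subsets of $(0,1)$, with norms at least the $L^2$ norm. Then there are closed subspaces $V_i\subset Z_i$ and linear maps $\Theta_i:H\to\bigoplus_{j<i}Z_j$ such that*
$$\sum_i\operatorname{codim}V_i\le3m,\qquad\|\Theta_i\|\le\varepsilon^{-1},$$
*and*
$$|B^*(\phi-\Theta_i\phi)|\le4\varepsilon^{1/2}\|\phi\|_{Z_i}\qquad\text{for }\phi\in V_i.$$

**Proof.** Choose an orthogonal projection $\Pi$ in $U$, of rank at most $m$, with $\|B(I-\Pi)\|\le2\varepsilon^2$. Let $T_i$ be the restriction of $\Pi B^*$ to $Z_i$. On the range of $\Pi$, put
$$G_i=\varepsilon^2I+\sum_{j\le i}T_jT_j^* .$$
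Since the supports are disjoint, $G_n\le(1+\varepsilon^2)I$.

Let $k_i$ be the number of singular values of $G_{i-1}^{-1/2}T_i$ which exceed $\varepsilon^{-1/2}$. Then $\det G_i\ge\varepsilon^{-k_i}\det G_{i-1}$, whereas
$$\det G_n/\det G_0\le(1+\varepsilon^{-2})^m\le\varepsilon^{-3m}.$$
Hence $\sum k_i\le3m$. Let $V_i$ be the orthogonal complement of the corresponding $k_i$ singular vectors, and define
$$\Theta_i\phi=\sum_{j<i}T_j^*G_{i-1}^{-1}\Pi B^*\phi .$$
Then $\|\Theta_i\phi\|\le|G_{i-1}^{-1/2}\Pi B^*\phi|\le\varepsilon^{-1}|\phi|$. For $\phi\in V_i$,
$$|\Pi B^*(\phi-\Theta_i\phi)|=\varepsilon^2|G_{i-1}^{-1}T_i\phi|\le\varepsilon^{1/2}\|\phi\|_{Z_i}.$$
The component along $I-\Pi$ is at most $2\varepsilon^2(1+\varepsilon^{-1})|\phi|\le3\varepsilon|\phi|$. ∎

Until Theorem 6.4, we assume that $\|B\|\le1$ and that (1.1) is null controllable in time $T$. It is then stabilizable at rate $0$. Apply Lemma 2.2 at rate $0$, with
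$$w=1\ \text{ on }[0,T+1],\qquad w=M\ \text{ on }(T+1,\infty),$$
where $M\ge1$ is a parameter. The cost of a null control bounds $\langle P_1x,x\rangle$ independently of $M$. The uniform boundedness principle and (2.4) give a number $C_0$, independent of $M$, such that
$$q_0\le C_0,\qquad q_t\text{ is nondecreasing in }t,\qquad q_t\ge M\ \text{ for }t>T+1.\tag{6.1}$$
We shall show that $q_t$ cannot rise too quickly.

Divide $(0,1)$ into $N$ equal intervals, called *cells*. A cell $I$ is *$\ell$-broken* if, for some $t$, we have both
$$|\{y\in I:q_t(y)\le e^\ell\}|>0\qquad\text{and}\qquad\int_Iq_t\ge e^{12\ell}.$$

**Lemma 6.2.** *Let $m\ge1$, $\ell\ge N$ and $s_{m+1}(B)\le e^{-8\ell}$. If $\ell$ exceeds a constant depending only on $\sigma$, then at most $60m$ cells are $\ell$-broken.*

**Proof.** Suppose otherwise. Discard the seven cells at each end, and sort the rest by their index modulo $15$. One class contains more than $3m$ broken cells $I_1,I_2,\dots$. Order them so that the times in the definition satisfy $t_1\le t_2\le\cdots$.

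Put $k=\ell N\le\ell^2$ and $\nu_i=1_{I_i}q_{t_i}/\int_{I_i}q_{t_i}$. Let $0\le\chi_i\le1$ be a smooth cutoff equal to $1$ within distance $6/N$ of $I_i$ and to $0$ beyond distance $7/N$, with $|\chi_i'|\le CN$ and $|\chi_i''|\le CN^2$. Define
$$\phi_i(y)=\chi_i(y)\int e^{-k|y-y'|}\nu_i(y')\,dy'.$$
These functions belong to $D(A)$ and live on disjoint intervals. They satisfy $0\le\phi_i\le1$, and $\phi_i\ge e^{-\ell}$ on $I_i$. Moreover,
$$(k^2-A)\phi_i=2k\nu_i+r_i,\qquad|r_i|\le Ck^2e^{-6\ell}.$$
Since $|\nu_i|_{1/q_{t_i}}^2=(\int_{I_i}q_{t_i})^{-1}\le e^{-12\ell}$ and $q\ge1$, we obtain
$$|(k^2-A)\phi_i|_{1/q_t}\le Ck^2e^{-6\ell}\qquad\text{for }t\ge t_i .$$

Apply Lemma 6.1 with $\varepsilon=e^{-4\ell}$ and $Z_i=\mathbb R\phi_i$, giving $\phi_i$ norm one. For some $i$ we have $V_i=Z_i$. Then $\Phi=\phi_i-\Theta_i\phi_i$ satisfies
$$|B^*\Phi|\le4e^{-2\ell},\qquad|(k^2-A)\Phi|_{1/q_t}\le Ck^2e^{-2\ell}\quad(t\ge t_i).$$
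Let $x=1_E/|E|$, where $E=\{y\in I_i:q_{t_i}(y)\le e^\ell\}$. Then $\langle x,\Phi\rangle\ge e^{-\ell}$, and (2.1) gives $\langle P_{t_i}x,x\rangle\le\sigma^{-2}e^\ell$. Inequality (2.5), at time $t_i$ and with the test function $e^{-k^2s}\Phi$, gives
$$e^{-2\ell}\le C\sigma^{-2}\ell^8e^{-3\ell}.$$
This is false for large $\ell$. ∎

**Proposition 6.3.** *Let $K=1300$. There are an absolute constant $c_0>0$ and a number $\lambda_0=\lambda_0(\sigma,C_0)$ with the following property. If*
$$\lambda\ge\lambda_0,\quad\ell\ge\lambda^{3/4},\quad1\le m\le\frac{c_0\sqrt\lambda}{\log\lambda},\quad s_{m+1}(B)\le e^{-K\ell},\quad M\ge e^{K\ell},$$
*then the set $\{(t,y):e^\ell<q_t(y)<e^{K\ell}\}$ has measure at least $\ell/(2\lambda)$.*

**Proof.** Throughout, $\lambda_0$ is taken as large as needed. Put $\tau=\ell/\lambda$. By (6.1), for almost every $y$ there is a largest integer $a(y)\ge0$ with $q_{a(y)\tau}(y)\le e^\ell$. Call $y$ *fast* if $q_{(a(y)+2)\tau}(y)\ge e^{K\ell}$. A point which is not fast spends a time at least $\tau$ in the set under consideration. We therefore assume that the fast points have measure at least $1/2$, and seek a contradiction.

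*Step 1: selection of cells.* Take $N=600m$, so that $N\le\ell$. In at least $200m$ cells, the fast points have measure at least $1/(4N)$. By Lemma 6.2, at least $80m$ of these cells are neither $\ell$-broken nor $100\ell$-broken.

For such a cell $I$, let $a(I)$ be the essential supremum of $a(y)$ on $I$. At time $a(I)\tau$, we have $q\le e^\ell$ on a subset of $I$ of positive measure. At time $(a(I)+2)\tau$, we have $\int_Iq\ge e^{K\ell}/(4N)\ge e^{1200\ell}$. Since $I$ is not broken at either level,
$$\int_Iq_{a(I)\tau}<e^{12\ell},\qquad q_{(a(I)+2)\tau}>e^{100\ell}\ \text{ a.e. on }I.\tag{6.2}$$
Keep at least $40m$ of these cells for which $a(I)$ has the same parity. Let $J_a$ be the union of the kept cells with $a(I)=a$, and let $N_a$ be their number. Only values with $N_a\ge1$ are considered. We have $\sum_a|J_a|\ge1/15$.

Let $Z_a=\bigoplus_{I\subset J_a}H_0^2(I)$, with norm $|A\phi|$. Apply Lemma 6.1 to these spaces, in increasing order of $a$, with $\varepsilon=e^{-28\ell}$. We obtain $V_a$ and $\Theta_a$, and the codimensions $k_a$ satisfy $\sum k_a\le3m$.

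*Step 2: a stationary weight on $J_a$.* Fix $a$, write $J=J_a$, and move the origin of time to $a\tau$. By (6.2) and the choice of parity,
$$q_t\ge e^{100\ell}\quad\text{on }J\text{ for }t\ge2\tau,\quad\text{and on }J_{a'},\ a'<a,\text{ for }t\ge0.\tag{6.3}$$
Let $\mathcal R$ be the set of multiples of $1/(4\lambda)$ in $[0,2\tau]$. On $J$, define
$$\hat q=\min\Big\{e^{16\ell},\ \tfrac12\min_{r\in\mathcal R}e^{-2\lambda r}q_r\Big\}.$$
This weight is bounded above and below. Monotonicity for $t\le2\tau$, and (6.3) for $t\ge2\tau$, give
$$e^{2\lambda t}\hat q\le q_t\quad\text{on }J,\qquad0\le t\le3\tau.\tag{6.4}$$
Partition $J$ into the set $E_*=\{\hat q=e^{16\ell}\}$ and sets $E_r$, $r\in\mathcal R$, on which $e^{-2\lambda r}q_r=2\hat q$. By (6.2), $|E_*|\le N_ae^{-4\ell}$.

*Step 3: the hypothesis of Theorem 4.4.* Let $\mathcal V=\{\phi\in V_a:\langle b,\phi\rangle=0\}$, with $b$ given by Lemma 3.2 for the rate $\lambda$. Let $\phi\in\mathcal W$ take values in $\mathcal V$. Then $f=\mathcal L_\lambda\phi$ is supported in $J$. Normalize so that $\int_0^\infty|f|^2_{1/\hat q}\,ds=1$. Since $e^{C\sqrt\lambda}\le e^\ell$ and $\hat q\le e^{16\ell}$, Lemma 3.2 gives
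$$\|\phi\|_{\mathcal W}\le e^{9\ell}.\tag{6.5}$$

Let $\zeta$ equal $1$ on $[0,2\tau]$, decrease linearly to $0$ on $[2\tau,3\tau]$, and vanish afterwards. For $r\in\mathcal R$, put $\psi=\Theta_a\phi$ and
$$\Phi(s)=\zeta(r+s)\,e^{\lambda(r+s)}\big(\phi(s)-\psi(s)\big).$$
The exponential is at most $e^{3\ell}$ on the support of $\zeta$. We have
$$\mathcal L_0\Phi=\zeta e^{\lambda(r+s)}f+\zeta'e^{\lambda(r+s)}\phi-\mathcal L_0\big(\zeta e^{\lambda(r+s)}\psi\big).$$
We measure these terms in the space-time $L^2$ norm with weight $1/q_{r+s}$. By (6.4), the first has norm at most $1$. The other two are supported where (6.3) applies. Both $\|\psi'\|_{L^2}$ and $\|A\psi\|_{L^2}$ are at most $e^{28\ell}\|\phi\|_{\mathcal W}$. By (6.5), these two terms have norm at most
$$C\lambda\,e^{(-50+3+28+9)\ell}=C\lambda e^{-10\ell}.$$
Lemma 6.1 also gives $\|B^*\Phi\|_{L^2}\le4e^{(3-14+9)\ell}=4e^{-2\ell}$.

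If $x$ is supported in $J$, then $\langle x,\psi(0)\rangle=0$. Hence (2.5), at time $r$ and with the test function $\Phi$, yields
$$|\langle x,\phi(0)\rangle|^2\le2e^{-2\lambda r}\langle P_rx,x\rangle.\tag{6.6}$$

Choose an orthonormal basis $(x_i)$ of $L^2(J,\hat q\,dy)$ by joining bases for the sets of the partition. For $x_i$ supported in $E_r$, let $\pi_i$ be the right side of (6.6). By (2.1), these numbers add up to
$$2\int_{E_r}\frac{e^{-2\lambda r}p_r}{\hat q}\le\frac{4|E_r|}{\sigma^2}.$$
For $x_i$ supported in $E_*$, inequality (6.5) allows $\pi_i=e^{18\ell}|x_i|_{-1}^2$. By (2.2), these numbers add up to at most
$$e^{2\ell}|E_*|\le Ne^{-2\ell}|J|<|J|/\sigma^2 .$$
Altogether, $\sum_i\pi_i<5|J|/\sigma^2$.

*Step 4: counting.* Translate the cells of $J$ so that they fill one interval of length $|J|$. Functions in $Z_a$ vanish with their first derivative at the ends of each cell. So $\mathcal V$ becomes a closed subspace of the domain of the Dirichlet Laplacian of that interval, of codimension at most $2N_a+k_a+1$. Theorem 4.4, with $\delta=1/2$ and $\sigma^2/5$ in place of $\sigma^2$, gives
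$$2N_a+k_a+2\ge c\,|J_a|\,\frac{\sqrt\lambda}{\log\lambda}.$$
Summing over $a$, we obtain $4N+3m\ge c\sqrt\lambda/(15\log\lambda)$. Since $N=600m$, this is a contradiction when $c_0$ is small. ∎

**Theorem 6.4.** *Let $\sigma>0$ and $s_1\ge s_2\ge\dots\ge0$, with the convention $\log^+(1/0)=\infty$. The following conditions are equivalent:*

*(i) the series (1.2) converges;*

*(ii) there is a $B$ with $s_n(B)=s_n$ for all $n$ such that (1.1) is null controllable in every time $T>0$;*

*(iii) there is a $B$ with $s_n(B)=s_n$ for all $n$ such that (1.1) is null controllable in some time $T>0$.*

*In (ii), one operator $B$ can be chosen for all $\sigma>0$.*

**Proof.** Put $\omega_n=\log^+(1/s_n)$. This sequence is nondecreasing, so (i) is equivalent to
$$\sum_{j\ge1}\frac{\omega_{2^j}}{4^jj^2}<\infty.\tag{6.7}$$
Clearly (ii) implies (iii).

*We show that (iii) implies (i).* Multiplying $B$ by a positive constant affects neither condition, so let $\|B\|\le1$. Suppose that (6.7) fails. Take $\lambda_j=C_34^jj^2$, with $C_3$ so large that $2^j\le c_0\sqrt{\lambda_j}/\log\lambda_j$ for all large $j$. Put
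$$\ell_j=\min(\omega_{2^j}/K,\ \lambda_j).$$
Then $\sum\ell_j/\lambda_j=\infty$. The series still diverges after we discard finitely many indices, together with all those for which $\ell_j<\lambda_j^{3/4}$. For the remaining indices, Proposition 6.3 applies to $(\lambda,\ell,m)=(\lambda_j,\ell_j,2^j)$ once $M\ge e^{K\ell_j}$.

For each integer $n$, keep only the first remaining index with $K^n\le\ell_j<K^{n+1}$, if there is one. Since $\lambda_{j+1}\ge4\lambda_j$, the sum over such a group is at most $2K$ times its first term. So the kept series diverges as well. No real number lies in more than two of the kept intervals $(\ell_j,K\ell_j)$.

Take finitely many kept indices, and choose $M\ge e^{K\ell_j}$ for all of them. By (6.1), the sets of Proposition 6.3 lie in $[0,T+1]\times(0,1)$. Therefore
$$\sum\frac{\ell_j}{2\lambda_j}\le2(T+1).$$
This contradicts the divergence.

*We show that (i) implies (ii).* We use the iteration of Lebeau and Robbiano [14], in the feedback form of Coron and Nguyen [4]. Fix an integer $r\ge1$ with $2C_12^{-r}\le\log2$. Let $F_j$ and $\Gamma_j$ be given by Lemma 3.1 for $\lambda_j=4^jj^2$ and $m_j=2^{j+r}$. Then $\Gamma_j^2\le e^{2C_1}2^j$, so (3.1) holds as soon as $j\ge2\sigma^2e^{2C_1}$.

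Choose an orthonormal sequence $(f_n)$ such that, for every $j$, its first $2^{j+r+1}$ members span a space containing the ranges of $F_1,\dots,F_j$. Take $U=H$ and $Be_n=s_nf_n$. This operator has singular values $s_n$ and does not depend on $\sigma$. We can write $F_j=B\Lambda_j$ with
$$\|\Lambda_j\|\le\Gamma_j\lambda_j\exp(\omega_{2^{j+r+1}}).$$
For a suitable $C$, the numbers $a_j=\omega_{2^{j+r+1}}+Cj$ satisfy $2\Gamma_j^2(1+\|\Lambda_j\|^2)\le e^{2a_j-j}$. By (6.7), the times
$$\tau_j=(a_j+a_{j+1})/\lambda_j$$
are summable.

Given $T$, choose $j_1\ge2\sigma^2e^{2C_1}$ with $\sum_{j\ge j_1}\tau_j\le T$. Put $t_{j_1}=0$ and $t_{j+1}=t_j+\tau_j$, and use the control $u=\Lambda_jX$ on $[t_j,t_{j+1})$. By (3.1),
$$\mathbb E|X_{t_{j+1}}|^2\le e^{-2a_{j+1}}\,\mathbb E|X_{t_j}|^2 .$$
Thus, for $j>j_1$,
$$\mathbb E|X_{t_j}|^2\le e^{-2a_j}|x|^2,\qquad\mathbb E\int_{t_j}^{t_{j+1}}|u_t|^2\,dt\le Te^{-j}|x|^2 .$$
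The control is square integrable. By mean-square continuity, the state vanishes at $\lim t_j\le T$. It remains zero if the control is then switched off. ∎

**Remark 6.5.** Condition (1.2) is necessary for each individual $B$, but sufficiency requires a choice of profiles. For instance, if $B^*e_1=0$, then $\mathbb E\langle X_t,e_1\rangle=e^{-\pi^2t}\langle x,e_1\rangle$ under every control. In the language of [12, Theorem 7.1], condition (1.2) describes exactly the singular values for which some $B$ makes the Riccati equation with infinite terminal value solvable.

## 7 Examples: finitely many actuators and smoothing actuators

**Example 7.1.** Let $U=\mathbb R$ and $(Bu)(y)=uy$. Without noise, this system is null controllable in every positive time [6]. By Theorem 6.4, it is null controllable in no time as soon as $\sigma>0$. The same is true for any finite family of profiles in $L^2(0,1)$.

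Theorem 5.1 quantifies what remains possible. With $m\ge\max(1,C\sigma^2)$ optimally shaped actuators, the best rate of stabilization lies between two absolute multiples of
$$m^2\log^2(m/\sigma^2).$$

**Example 7.2.** Let $s_n=\exp(-n^2\log^\gamma(n+1))$ with $\gamma\ge0$. Some control operator with these singular values gives null controllability if and only if $\gamma<1$.

The operator $B=e^{-A^2}$ has singular values $e^{-\pi^4n^4}$, so it gives null controllability in no time. Yet its range contains every $e_j$, so Lemma 3.1 shows that it stabilizes (1.1) at every rate, for every $\sigma$.
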